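# Rank-Dependent Grouping Bounds for the Huberized Multiclass Support Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract** The grouping inequality of Li and Jia for the huberized multiclass support vector machine carries a factor $\sqrt K$, where $K$ is the number of classes. This paper replaces it by $\frac12\sqrt{K\Pi_{r+1}}$, where $r$ is the rank of the fitted coefficient matrix and $\Pi_{r+1}$ is the total proportion of the $r+1$ largest classes. For equal class sizes, the factor is therefore $\frac12\sqrt{r+1}$, however large $K$ is. A refined bound has the exact worst-case leading constant, uniformly over class proportions, when the huberization parameter $\delta$ tends to zero and then $K$ and the number $p$ of genes grow. The best factor depending on $K$ alone is found for every $K$. For equal class sizes, fixed $\delta<1$ and $p\ge5$, the worst-case factor is determined at every ridge level, up to a constant depending on $\delta$.

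**Key words** Elastic net, gene selection, grouping effect, Helly's theorem, support vector machine (SVM)

A gene selection method has a grouping effect if it gives similar coefficients to strongly correlated genes. Zou and Hastie [1] quantified this property for the elastic net, and Wang, Zhu and Zou [2, 3] did so for binary SVMs. Li and Jia [4] combined the elastic net with a smoothed form of the loss of Lee, Lin and Wahba [5]. For the resulting huberized multiclass SVM (HMSVM), their Theorem 1 states that two normalized genes with correlation $\rho$ satisfy

$$\|\hat{\boldsymbol w}_{(m)}-\hat{\boldsymbol w}_{(l)}\|_2\le\frac{\sqrt K}{\sqrt n\,\lambda_2}\sqrt{2(1-\rho)}.\tag{1}$$

Later work proved grouping effects for multinomial regression [6] and weighted binary SVMs [7], and gave faster algorithms for huberized SVMs [8]. To our knowledge, (1) remains the best published bound for the HMSVM. It leaves two questions open.

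1) Must the grouping effect weaken as classes are added? The proof of (1) treats the $K$ loss terms separately, although the optimality conditions tie their derivatives together.

2) What is the best possible factor? A lower bound requires data for which the extremal derivatives actually occur at the optimum.

We first use Helly's theorem to show that, for equal class sizes, the rank of the fitted matrix can replace $K$ (Theorem 1). This rank is at most the number of selected genes. Second, we construct nearly extremal data for arbitrary class proportions as $\delta\to0$ (Theorem 2). Third, for equal class sizes, fixed $\delta<1$ and $p\ge5$, we show that the square of the best factor has order

$$\min\Big\{K,\ p,\ \frac1K\Big(1+\frac p{n\lambda_2}\Big)\Big\}$$

(Theorem 3). Finally, we evaluate the bounds in a few examples.

## 1 Problem statement

Let $(\boldsymbol x_i,y_i)\in\mathbb R^p\times\{1,\dots,K\}$, $i=1,\dots,n$, be the training pairs, with $K\ge2$. Order the class proportions as $\pi_1\ge\dots\ge\pi_K>0$. The data are *balanced* if all $\pi_k=1/K$. The model matrix $X$ has columns $\boldsymbol x_{(j)}$, and is *standardized* if each column has sum zero and Euclidean norm one.

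For $\delta>0$, let $L$ be the function that vanishes on $(-\infty,-1]$ and has derivative

$$L'(t)=\min\{1,\max\{0,(1+t)/\delta\}\}.$$

Let $w$ be a $K\times p$ matrix with rows $\boldsymbol w_k^{\mathrm T}$ and columns $\boldsymbol w_{(j)}$. For $\lambda_1\ge0$ and $\lambda_2>0$, the HMSVM [4] is

$$\begin{aligned}&\min_{\boldsymbol b,w}\ \frac1n\sum_{i=1}^n\sum_{k\ne y_i}L(b_k+\boldsymbol w_k^{\mathrm T}\boldsymbol x_i)+\lambda_2\|w\|_F^2+\lambda_1\sum_{k,j}|w_{kj}|\\ &\text{subject to }\ \mathbf 1^{\mathrm T}\boldsymbol b=0,\quad \mathbf 1^{\mathrm T}\boldsymbol w_{(j)}=0\quad(j=1,\dots,p).\end{aligned}\tag{2}$$

The objective is at most $K$ at the origin. On this sublevel set $\lambda_2\|w\|_F^2\le K$, the loss bounds each $b_k$ from above, and the constraint then bounds it from below. Thus a solution $(\hat{\boldsymbol b},\hat w)$ exists, and $\hat w$ is unique by strict convexity. Let $s$ be the number of nonzero columns of $\hat w$, and let $r=\operatorname{rank}\hat w\le\min\{s,K-1\}$. Write

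$$\Pi_q=\sum_{k\le\min\{q,K\}}\pi_k,\qquad c_K=\frac{\lfloor K/2\rfloor\lceil K/2\rceil}{K}\le\frac K4,\qquad P=I_K-\frac1K\mathbf{11}^{\mathrm T}.$$

Let $\operatorname{osc}(\boldsymbol v)=\max_iv_i-\min_iv_i$, and let $\langle\cdot,\cdot\rangle$ be the entrywise inner product of matrices.

Fix two genes $m,l$ and put

$$\boldsymbol d=\boldsymbol x_{(m)}-\boldsymbol x_{(l)},\qquad \boldsymbol D=\hat{\boldsymbol w}_{(m)}-\hat{\boldsymbol w}_{(l)},\qquad R=\frac{\sqrt n\,\lambda_2\|\boldsymbol D\|_2}{\|\boldsymbol d\|_2}\quad(\boldsymbol d\ne0).$$

For normalized genes $\|\boldsymbol d\|_2=\sqrt{2(1-\rho)}$, so (1) says that $R\le\sqrt K$. Our problem is to determine how large $R$ can be.

## 2 Main results

### 2.1 Optimality conditions and the rank bound

The score matrix $F=\mathbf 1\hat{\boldsymbol b}^{\mathrm T}+X\hat w^{\mathrm T}$ satisfies $FP=F$. Define the *dual matrix* $A$ by

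$$A_{iy_i}=1,\qquad A_{ik}=1-L'(F_{ik})\quad(k\ne y_i),$$

and denote its columns by $\boldsymbol A_k$. Call $B\in[0,1]^{n\times K}$ *admissible* if $B_{iy_i}=1$ for every $i$. Thus $A$ is admissible.

The optimality conditions for (2) are

$$PA^{\mathrm T}\mathbf 1=0,\qquad 2\lambda_2\hat{\boldsymbol w}_{(j)}+\lambda_1\boldsymbol\xi_j=\frac1nA^{\mathrm T}\boldsymbol x_{(j)}-\mu_j\mathbf 1,\tag{3}$$

where $\mu_j\in\mathbb R$ and $\boldsymbol\xi_j$ is a subgradient of the 1-norm at $\hat{\boldsymbol w}_{(j)}$. In particular, the columns of $A$ have a common mean $h$, and admissibility gives $h\ge\pi_1$. Taking inner products in (3) with $\hat{\boldsymbol b}$ and $\hat{\boldsymbol w}_{(j)}$ yields

$$\frac1n\langle A,F\rangle=2\lambda_2\|\hat w\|_F^2+\lambda_1\sum_{k,j}|\hat w_{kj}|\ge0.\tag{4}$$

The first lemma subtracts the optimality conditions of two genes, as in [1]. It uses the shifted soft-thresholding formula that also appears in [8].

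**Lemma 1.** Let $\boldsymbol v=A^{\mathrm T}\boldsymbol d/n$. Then

$$2\lambda_2\|\boldsymbol D\|_2\le\|P\boldsymbol v\|_2,\qquad 2\lambda_2\operatorname{osc}(\boldsymbol D)\le\operatorname{osc}(\boldsymbol v).$$

Both are equalities if $\lambda_1=0$.

**Proof.** By (3), $2\lambda_2\hat w_{kj}=\mathcal S(\boldsymbol A_k^{\mathrm T}\boldsymbol x_{(j)}/n-\mu_j)$, where $\mathcal S(t)=\operatorname{sgn}(t)(|t|-\lambda_1)_+$. This function is nondecreasing and 1-Lipschitz. Hence

$$2\lambda_2D_k=\theta_k(v_k-\mu),\qquad\theta_k\in[0,1],\quad\mu=\mu_m-\mu_l.$$

Since $\sum_kD_k=0$, we obtain $2\lambda_2\|\boldsymbol D\|_2^2\le\sum_kD_k(v_k-\mu)=\boldsymbol D^{\mathrm T}P\boldsymbol v$, which gives the first inequality.

The largest entry $D_k$ is nonnegative and the smallest entry $D_{k'}$ is nonpositive, strictly so unless $\boldsymbol D=0$. For $\boldsymbol D\neq0$ this gives $2\lambda_2D_k\le v_k-\mu$ and $2\lambda_2D_{k'}\ge v_{k'}-\mu$. Subtraction proves the second inequality. If $\lambda_1=0$, then $2\lambda_2\boldsymbol D=P\boldsymbol v$. □

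We use Helly's theorem [9]: a finite family of at least $r+1$ convex sets in $\mathbb R^r$ has a common point if every $r+1$ of them do. The argument below is modeled on its classical use in bounding the Minkowski asymmetry of a convex body by the dimension; see [10] for an interpretation of that bound in terms of distinguishable messages. The limitations of the loss of [5] in low dimension are discussed in [11].

**Lemma 2.** If $B$ is admissible and $PB^{\mathrm T}F=0$, then

$$\sum_{i,k}(1-\delta+\delta A_{ik})(A_{ik}-B_{ik})\le0.\tag{5}$$

Moreover,

$$\|AP\|_F^2\le\frac{nK\Pi_{r+1}}{\max\{1,\delta\}^2},\qquad h\le\gamma_\delta\Pi_{r+1},\tag{6}$$

where $\gamma_\delta=1+\dfrac{\delta}{4(1-\delta)}$ for $\delta<1$ and $\gamma_\delta=\infty$ otherwise.

**Proof.** For $k\ne y_i$, the number $A_{ik}$ is the projection of $(\delta-1-F_{ik})/\delta$ onto $[0,1]$. Therefore

$$(F_{ik}+1-\delta+\delta A_{ik})(A_{ik}-B_{ik})\le0.$$

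This also holds for $k=y_i$, where $A_{ik}=B_{ik}$. Summing, and using (4) and $\langle B,F\rangle=\operatorname{tr}(PB^{\mathrm T}F)=0$, gives (5).

We now construct a suitable $B$. Choose an $n\times r$ matrix $Z$ whose column space contains that of $X\hat w^{\mathrm T}$. For each class $k$, define the convex set

$$Q_k=\{Z^{\mathrm T}\boldsymbol a:\ \boldsymbol a\in[0,1]^n,\ \mathbf 1^{\mathrm T}\boldsymbol a=n\Pi_{r+1},\ a_i=1\text{ whenever }y_i=k\}\subset\mathbb R^r.$$

Any $r+1$ classes together contain at most $n\Pi_{r+1}$ samples. Enlarge their union to a set of exactly this size. The image of its indicator under $Z^{\mathrm T}$ lies in all the corresponding $Q_k$. By Helly's theorem, the $K$ sets have a common point (trivially so if $r=0$).

Take a vector representing this point in $Q_k$ as the $k$-th column of $B$. Then $B$ is admissible and $PB^{\mathrm T}(\mathbf 1,Z)=0$. Thus

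$$PB^{\mathrm T}F=0,\qquad\|B\|_F^2\le\sum_{i,k}B_{ik}=nK\Pi_{r+1}.$$

If $\delta\le1$, then $A_{ik}\le1-\delta+\delta A_{ik}\le1$. So (5) gives $\|A\|_F^2\le\sum B_{ik}$, which proves the first bound in (6).

If $\delta>1$, apply (5) to the matrix with entries $1-(1-B_{ik})/\delta$, which satisfies the same hypotheses as $B$. With $A'_{ik}=1-\delta+\delta A_{ik}$, the result is $\langle A',A'-B\rangle\le0$. Hence $\delta\|AP\|_F=\|A'P\|_F\le\|A'\|_F\le\|B\|_F$.

Finally, let $\delta<1$. Since $A_{ik}(B_{ik}-A_{ik})\le B_{ik}^2/4$, inequality (5) gives $(1-\delta)(h-\Pi_{r+1})\le\delta\Pi_{r+1}/4$. □

### 2.2 The grouping effect

**Theorem 1.** For any data and any $\delta>0$, $\lambda_1\ge0$, $\lambda_2>0$,

$$\|\hat{\boldsymbol w}_{(m)}-\hat{\boldsymbol w}_{(l)}\|_2\le\frac{\sqrt{K\Pi_{r+1}}}{2\max\{1,\delta\}}\cdot\frac{\|\boldsymbol d\|_2}{\sqrt n\,\lambda_2}.\tag{7}$$

Furthermore, with $\eta=\min\{\gamma_\delta\Pi_{r+1},\,1/2,\,1-\pi_1\}$,

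$$\frac{\|\boldsymbol D\|_2}{\sqrt{c_K}}\le\operatorname{osc}(\boldsymbol D)\le\frac1{2\lambda_2}\min\Big\{\sqrt{\frac{2\eta}{n}}\,\|\boldsymbol d\|_2,\ \eta\operatorname{osc}(\boldsymbol d)\Big\}.\tag{8}$$

In particular,

$$R\le\sqrt{\frac{c_K\eta}{2}}\le\frac{\sqrt{c_K}}2\le\frac{\sqrt K}4.\tag{9}$$

**Proof.** Inequality (7) follows from Lemma 1, (6) and $\|PA^{\mathrm T}\boldsymbol d\|_2\le\|AP\|_F\|\boldsymbol d\|_2$.

For two classes $k,k'$, put $\boldsymbol\zeta=\boldsymbol A_k-\boldsymbol A_{k'}$. Its entries lie in $[-1,1]$ and sum to zero. Also, $|\zeta_i|$ is at most both $A_{ik}+A_{ik'}$ and $2-A_{ik}-A_{ik'}$. Since $\pi_1\le h\le\gamma_\delta\Pi_{r+1}$,

$$\|\boldsymbol\zeta\|_2^2\le\|\boldsymbol\zeta\|_1\le2n\min\{h,1-h\}\le2n\eta.$$

Consequently $\boldsymbol\zeta^{\mathrm T}\boldsymbol d$ is at most both $\sqrt{2n\eta}\,\|\boldsymbol d\|_2$ and $n\eta\operatorname{osc}(\boldsymbol d)$. Lemma 1 now gives the second inequality in (8).

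The convex function $\|P\boldsymbol v\|_2^2$ attains its maximum over $[0,1]^K$ at a vertex. At a vertex with $j$ ones it equals $j(K-j)/K\le c_K$. Since $P\boldsymbol D=\boldsymbol D$, shifting and scaling give the first inequality in (8). Then (9) follows. □

For balanced data and normalized genes, (7) gives

$$\|\hat{\boldsymbol w}_{(m)}-\hat{\boldsymbol w}_{(l)}\|_2\le\frac{\sqrt{r+1}}{2\sqrt n\,\lambda_2}\sqrt{2(1-\rho)},\qquad r\le s.$$

For a given number of selected genes, adding classes therefore does not weaken the guarantee. If also $\delta<1$, then (8) gives a bound that decreases with $K$:

$$\|\boldsymbol D\|_2\le\frac{\gamma_\delta(r+1)}{4\sqrt K\,\lambda_2}\operatorname{osc}(\boldsymbol d).$$

For $K=2$, the bound $R\le\sqrt{c_2}/2$ is the binary inequality of [2, 3], after matching the scaling of the penalties.

### 2.3 Sharpness for arbitrary class proportions

For a rational proportion vector $\boldsymbol\pi$, let $\kappa_\delta(\boldsymbol\pi,p)$ be the supremum of $R$ over all standardized data with these proportions and $p$ genes, and over all $\lambda_1\ge0$, $\lambda_2>0$. The sample size is unrestricted.

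**Lemma 3.** Let $X$ be standardized, with $\boldsymbol x_{(m)}=\boldsymbol x_{(l)}$ for some $m\ne l$, and let $\lambda_1=0$. Let $\boldsymbol u\ne0$ be orthogonal to $\mathbf 1$ and $\boldsymbol x_{(m)}$. There is a sequence of standardized model matrices, with the same labels and parameters, along which

$$R\longrightarrow\frac{\|PA^{\mathrm T}\boldsymbol u\|_2}{2\sqrt n\,\|\boldsymbol u\|_2},$$

where $A$ is the dual matrix of a solution for $X$.

**Proof.** Replace $\boldsymbol x_{(l)}$ by $\boldsymbol x_{(m)}\cos\varepsilon+(\boldsymbol u/\|\boldsymbol u\|_2)\sin\varepsilon$. As $\varepsilon\downarrow0$, we have $\boldsymbol d/\|\boldsymbol d\|_2\to-\boldsymbol u/\|\boldsymbol u\|_2$. The solutions stay bounded by the argument after (2), so a subsequence converges to a solution for $X$. The dual matrices converge because $L'$ is continuous. Apply the equality case of Lemma 1. □

The same compactness argument shows that $\hat w$ is continuous in $\lambda_1$. Our lower bounds therefore remain valid if $\lambda_1>0$ is required.

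The next construction sets aside one sample from each class. The values of one gene on these samples prescribe $PA^{\mathrm T}\boldsymbol u$ in the limit.

**Lemma 4.** Partition a labeled sample with proportions $\boldsymbol\pi$ into nonempty cells $C_0,\dots,C_q$, where $1\le q\le p-2$ and $C_0$ contains exactly one sample $i_k$ of each class $k$. Let $t_j$ be the largest number of samples of one class in $C_j$. Suppose that $B$ is admissible and

$$\sum_{i\in C_j}B_{ik}=t_j\qquad\text{for all }j,k.\tag{10}$$

If $\boldsymbol u\ne0$ has sum zero and vanishes on $C_0$, then

$$\liminf_{\delta\downarrow0}\kappa_\delta(\boldsymbol\pi,p)\ge\frac{\|PB^{\mathrm T}\boldsymbol u\|_2}{2\sqrt n\,\|\boldsymbol u\|_2}.$$

**Proof.** Since $t_0=1$, the rows $i_1,\dots,i_K$ of $B$ form the identity matrix. Define $\boldsymbol z$ by $z_i=u_i$ outside $C_0$ and $z_{i_k}=-\boldsymbol B_k^{\mathrm T}\boldsymbol u$. Then $\boldsymbol z$ is nonconstant and $B^{\mathrm T}\boldsymbol z=0$.

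Let the columns of $X$ be the standardized versions of $\boldsymbol z$ and of the indicators of $C_0,\dots,C_{q-1}$. Fill the remaining $p-q-1\ge1$ columns with copies of the column for $C_0$. Then $PB^{\mathrm T}(\mathbf 1,X)=0$, so (5) applies to $B$.

Take $\lambda_1=0$ and $\lambda_2=\delta$. Let $A^\delta$ be the dual matrix supplied by Lemma 3, and let $\bar A$ be any limit point as $\delta\downarrow0$. It suffices to show that $P\bar A^{\mathrm T}\boldsymbol u=PB^{\mathrm T}\boldsymbol u$.

Since $\lambda_2\|\hat w\|_F\le\sqrt{K\lambda_2}\to0$, the conditions (3) give $P\bar A^{\mathrm T}(\mathbf 1,X)=0$. Thus $P\bar A^{\mathrm T}\boldsymbol z=0$, and on each cell $C_j$ the columns of $\bar A$ have a common sum $\bar t_j$. Admissibility gives $\bar t_j\ge t_j$, while the limit of (5) gives $\sum_j\bar t_j\le\sum_jt_j$. Hence $\bar t_0=1$, and the rows $i_1,\dots,i_K$ of $\bar A$ also form the identity matrix. Therefore

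$$0=P\bar A^{\mathrm T}\boldsymbol z=P\bar A^{\mathrm T}\boldsymbol u-PB^{\mathrm T}\boldsymbol u.\qquad\square$$

**Theorem 2.** Let $K\ge2$, $p\ge3$ and $\eta_q=\min\{\Pi_q,\,1/2,\,1-\pi_1\}$. For every rational $\boldsymbol\pi$,

$$\Big(1-\max\Big\{\frac1{p-2},\frac2K\Big\}\Big)\sqrt{\frac{c_K\eta_{p-2}}2}\le\liminf_{\delta\downarrow0}\kappa_\delta(\boldsymbol\pi,p)\le\limsup_{\delta\downarrow0}\kappa_\delta(\boldsymbol\pi,p)\le\sqrt{\frac{c_K\eta_{p+1}}2}.\tag{11}$$

Moreover,

$$\sup_{\boldsymbol\pi,\,\delta}\kappa_\delta(\boldsymbol\pi,p)=\frac{\sqrt{c_K}}2.\tag{12}$$

**Proof.** The upper bounds follow from (9), because $r\le p$ and $\gamma_\delta\to1$.

In each construction below, $S$ is a set of $\lfloor K/2\rfloor$ classes, and $\sigma_k=1$ for $k\in S$ and $\sigma_k=-1$ otherwise. The vector $\boldsymbol u$ equals $1$ on a set $I_+$, equals $-1$ on a disjoint set $I_-$ of the same size, and vanishes elsewhere. We have $\|P\boldsymbol\sigma\|_2=2\sqrt{c_K}$, and the Cauchy–Schwarz inequality gives

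$$\|P\boldsymbol v\|_2\ge\sqrt{c_K}\Big(\frac1{|S|}\sum_{k\in S}v_k-\frac1{|S^c|}\sum_{k\notin S}v_k\Big).\tag{13}$$

For (12), let $C_1$ consist of a set $I_+$ of $N$ samples of class 1 and a set $I_-$ of $N$ samples of class 2. Add $C_0$, so that $n=2N+K$. Choose $S$ with $1\in S$ and $2\notin S$, and let $\boldsymbol B_k$ be the indicator of $\{i_k\}\cup I_{\sigma_k}$. Then (10) holds and $B^{\mathrm T}\boldsymbol u=N\boldsymbol\sigma$. Lemma 4 gives the lower bound $\frac12\sqrt{2Nc_K/(2N+K)}$. Let $N\to\infty$.

For (11), take a large sample with proportions $\boldsymbol\pi$ and set aside $C_0$. There remain $n'=n-K$ samples, with class sizes $n'_k=n\pi_k-1\ge1$. Put

$$M=\min\Big\{\sum_{k\le\min\{p-2,K\}}n'_k,\ \lfloor n'/2\rfloor,\ n'-n'_1\Big\}.$$

Then $M/n\to\eta_{p-2}$ as $n\to\infty$. We construct random sets $I_\pm$ of size $M$ and an admissible $B$ satisfying (10).

*Case 1: $n'_1\le n'/2$.* Here $n'_1\le M\le n'/2$. Let $q\le p-2$ be the least index with $n'_1+\dots+n'_q\ge M$. Put $t_j=n'_j$ for $1\le j<q$, and $t_q=M-\sum_{j=1}^{q-1}t_j$. In particular, $t_1=n'_1$. Reserve $t_j$ samples of class $j$ for $C_j$, $j=1,\dots,q$.

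For $j=q,q-1,\dots,2$, complete $C_j$ with $t_j$ unused, unreserved samples outside class $j$. This is possible for $j=q$, where $n'-M-(n'_q-t_q)\ge t_q$ samples are available. It is possible afterwards because $n'-M\ge M$ and each class $j<q$ is entirely reserved. Put all remaining samples in $C_1$. For each $j\ge1$, the cell $C_j$ now has at least $2t_j$ samples, and its largest class has exactly $t_j$.

In each of these cells, choose uniformly an ordered pair of disjoint subsets of size $t_j$. Let $I_+$ and $I_-$ be the respective unions. Let $\boldsymbol B_k$ be the indicator of class $k$, completed in each cell by samples of $I_{\sigma_k}$ until (10) holds. By symmetry $\mathrm E\,u_i=0$, so

$$\mathrm E\,\sigma_k\boldsymbol B_k^{\mathrm T}\boldsymbol u=M-n'_k=:\ell_k.$$

The mean of the $\ell_k$ is $M(1-\tau)$ with $\tau=n'/(KM)$. Also $M\ge\min\{(p-2)n'/K,\lfloor n'/2\rfloor\}$.

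*Case 2: $n'_1>n'/2$.* Here $M=n'-n'_1$. Let $C_1$ contain all $n'$ samples, and choose uniformly disjoint subsets $I_\pm$ of size $M$. Since $n'-n'_k\ge M$, there is a set $T_k\subset C_1$ of $M$ samples outside class $k$ that contains every sample of $I_{-\sigma_k}$ outside class $k$. Let $\boldsymbol B_k$ be the indicator of $\{i_k\}\cup(C_1\setminus T_k)$. Then (10) holds, and

$$\sigma_k\boldsymbol B_k^{\mathrm T}\boldsymbol u=-\sigma_k\sum_{i\in T_k}u_i\ge M-2\,|\{i\in I_{-\sigma_k}:y_i=k\}|.$$

The expectation is at least $\ell_k:=M(1-2n'_k/n')$. The mean of the $\ell_k$ is $M(1-\tau)$ with $\tau=2/K$.

In both cases $\ell_k$ does not depend on $S$. By averaging, we can choose $S$ so that the means of $\ell_k$ over $S$ and $S^c$ add up to at least $2M(1-\tau)$. By (13), some outcome then satisfies $\|PB^{\mathrm T}\boldsymbol u\|_2\ge2\sqrt{c_K}\,M(1-\tau)$. Since $\|\boldsymbol u\|_2^2=2M$, Lemma 4 gives

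$$\liminf_{\delta\downarrow0}\kappa_\delta(\boldsymbol\pi,p)\ge(1-\tau)\sqrt{\frac{c_KM}{2n}}.$$

Let $n\to\infty$ and use $\limsup\tau\le\max\{1/(p-2),2/K\}$. □

Since $\Pi_q/q$ is nonincreasing, $\eta_{p-2}\ge\frac{p-2}{p+1}\eta_{p+1}$. The ratio of the two outer terms in (11) is therefore $1-O(1/\min\{K,p\})$, uniformly in $\boldsymbol\pi$. It exceeds $1/5$ whenever $K\ge3$ and $p\ge4$. By (12), the best replacement for $\sqrt K$ in (1) that depends on $K$ alone is $\sqrt K/4$ for even $K$ and $\sqrt{K-1/K}/4$ for odd $K$.

### 2.4 Fixed huberization and ridge parameters

The examples above let $\delta$ and $\lambda_2$ tend to zero. We now fix $\delta$ and $\lambda=n\lambda_2$, which is the ridge parameter when genes are scaled to unit sample variance.

**Theorem 3.** Let $0<\delta<1$. For balanced standardized data,

$$R\le\frac1{2\sqrt K}\Big(1+\sqrt{\frac s{8\lambda}}\Big).\tag{14}$$

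Fix $K\ge2$, $p\ge5$ and $\lambda>0$. Let $\kappa$ be the supremum of $R$ over all such data and all $\lambda_1\ge0$, with $\lambda_2=\lambda/n$. There is $c(\delta)>0$, depending only on $\delta$, such that

$$c(\delta)\Psi\le\kappa^2\le\frac\Psi2,\qquad\Psi=\min\Big\{K,\ p,\ \frac{1+p/\lambda}{K}\Big\}.\tag{15}$$

**Proof.** *Step 1: upper bounds.* Write $A=Y+H$, where $Y$ is the matrix of class indicators. Its operator norm is $\sqrt{n/K}$. If $H_{ik}>0$, then $F_{ik}\le-1+\delta(1-H_{ik})\le-H_{ik}$. The intercept contributes nothing to $\langle Y,F\rangle$, because the data are balanced. By (4),

$$\frac{\|H\|_F^2}n\le\frac{\langle Y,F\rangle-\langle A,F\rangle}n\le\sqrt{\frac s{nK}}\,\|\hat w\|_F-2\lambda_2\|\hat w\|_F^2\le\frac s{8K\lambda}.$$

Lemma 1 gives $2\sqrt n\,R\le\sqrt{n/K}+\|H\|_F$, which proves (14). Thus $R^2\le(1+p/\lambda)/(2K)$. Also, (7) gives $R^2\le(r+1)/4\le\min\{K,p\}/2$.

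*Step 2: a stability estimate.* Let $X$ and $\boldsymbol u$ be as in Lemma 3, with $\lambda_1=0$. Let $(\boldsymbol b^*,w^*)$ be feasible, and define $F^*$ and $A^*$ from it as in Subsection 2.1. Suppose that

$$PA^{*\mathrm T}(\mathbf 1,X)=0.\tag{16}$$

Since $L$ is convex and $L'$ is $1/\delta$-Lipschitz, [12, Theorem 2.1.5] gives

$$L(t)\ge L(t^*)+L'(t^*)(t-t^*)+\frac\delta2\big(L'(t)-L'(t^*)\big)^2.$$

Apply this with $t=F_{ik}$ and $t^*=F^*_{ik}$, and sum over all $i$ and $k\ne y_i$. The linear terms add up to $\langle\mathbf{11}^{\mathrm T}-A^*,F-F^*\rangle=0$. Optimality therefore implies $\frac\delta{2n}\|A-A^*\|_F^2\le\lambda_2\|w^*\|_F^2$ for every solution. By Lemma 3,

$$2\kappa\ge\frac{\|PA^{*\mathrm T}\boldsymbol u\|_2}{\sqrt n\,\|\boldsymbol u\|_2}-\sqrt{\frac{2\lambda_2\|w^*\|_F^2}\delta}.\tag{17}$$

As a first application, take two samples per class, and let every gene equal $1/\sqrt n$ on the first and $-1/\sqrt n$ on the second. The point $(\boldsymbol b^*,w^*)=0$ has $A^*=Y$ and satisfies (16). With $\boldsymbol u=\boldsymbol Y_1-\boldsymbol Y_2$, we obtain

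$$\kappa^2\ge\frac1{4K}.\tag{18}$$

*Step 3: a construction from two simplices.* Put $\theta=(1-\delta)/2$. Suppose that an integer $q\ge2$ and a rational $\beta$ satisfy

$$2q\le\min\{\theta K,p-1\},\qquad q/K\le\beta\le\theta.\tag{19}$$

Divide the classes into $2q$ groups $g=(\sigma,j)$, where $\sigma=\pm1$ and $1\le j\le q$. Choose the group sizes $K_g$ to differ by at most one, with $\lfloor K/2\rfloor$ classes of positive sign in total. Then $K_g\le K/q$, and $\alpha_g=K/(2qK_g)$ lies in $[1-\theta,2]$.

Let $\boldsymbol V_{(\sigma,j)}\in\mathbb R^{2q}$ have entry $q-1$ at $(\sigma,j)$, entry $-1$ at $(\sigma,j')$ for $j'\ne j$, and zeros elsewhere. Call these vectors vertices. The entries of each vertex sum to zero, and $\sum_j\boldsymbol V_{(\sigma,j)}=0$. Put

$$\varepsilon=\frac\beta{K-1+2q\beta}\in\Big[\frac\beta{2K},\frac{2\beta}K\Big].$$

In each class of group $g$, place a fraction $\varepsilon$ of the samples at each of the $2q$ vertices, and place the rest at $\beta\boldsymbol V_g$. These fractions are rational, so a suitable $n$ exists. Denote the position of sample $i$ by $\boldsymbol\phi_i$.

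Form $X$ from the $2q$ standardized coordinates of $\boldsymbol\phi$, repeating each at least $N=\lfloor p/(2q)\rfloor\ge p/(4q)$ times. Since $p>2q$, two columns coincide. For a class $k$ in group $g=(\sigma,j)$, set

$$F^*_{ik}=-1+\alpha_g(1+\phi_{ig}).$$

The rows of $F^*$ sum to zero. At the vertices $\boldsymbol V_{(\sigma,j')}$ with $j'\ne j$, we have $F^*_{ik}=-1$. At every other sample, $1+F^*_{ik}\ge(1-\theta)^2\ge\delta$. Hence $\boldsymbol A^*_k$ is the indicator of class $k$ together with the samples at these $q-1$ vertices. Its sum does not depend on $k$, and

$$\frac1n\sum_iA^*_{ik}\boldsymbol\phi_i=\frac{(1-2q\varepsilon)\beta-(K-1)\varepsilon}{K}\,\boldsymbol V_g=0.$$

Thus (16) holds.

We next represent $F^*$ with small coefficients. By (19),

$$\frac1n\sum_i\phi_{ig}^2\le\varepsilon q(q-1)+\beta^2\Big(\frac{q^2K_g}K+1\Big)\le4\beta^2q.$$

Spread the coefficient of each class equally over $N$ copies of its coordinate. Each row of the coefficient matrix then has squared norm at most $16n\beta^2q/N$. Multiplying the coefficients and the intercept by $P$ makes them feasible, preserves $F^*$ and does not increase the norm. With $t=q\beta$, we get

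$$\lambda_2\|w^*\|_F^2\le64\lambda Kt^2/p.$$

Let $u_i=\sigma$ at the vertices of sign $\sigma$, and $u_i=0$ elsewhere. Then $\boldsymbol u$ is orthogonal to $\mathbf 1$ and to every column of $X$. If $\boldsymbol\sigma$ is the vector of class signs, then

$$\|\boldsymbol u\|_2^2=2q\varepsilon n,\qquad A^{*\mathrm T}\boldsymbol u=n(1-1/K)(q-1)\varepsilon\,\boldsymbol\sigma.$$

Condition (19) forces $K>8$, so $4c_K(1-1/K)^2\ge K/2$. Hence

$$\frac{\|PA^{*\mathrm T}\boldsymbol u\|_2^2}{n\|\boldsymbol u\|_2^2}\ge\frac{Kq\varepsilon}{16}\ge\frac t{32}.$$

Substitution into (17) shows that

$$\kappa^2\ge\frac t{512}\qquad\text{provided that}\quad t\le\frac{\delta p}{2^{14}\lambda K}.\tag{20}$$

*Step 4: choice of parameters.* Let

$$T=\min\Big\{\frac{\theta^2K}2,\ \frac{\theta(p-1)}2,\ \frac{\delta p}{2^{14}\lambda K}\Big\}.$$

If $T\le8/K$, then (18) gives $\kappa^2\ge T/32$. Otherwise $\theta K>4$, and we choose $q$ and $\beta$ as follows.

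- If $T\le2\theta$, take $q=2$ and a rational $\beta\in[T/4,T/2]$.
- If $T>2\theta$, take $q=\lfloor T/\theta\rfloor$ and a rational $\beta\in[\theta/2,\theta]$.

Both choices satisfy (19) and $T/4\le t\le T$, so (20) applies. In all cases, therefore,

$$\kappa^2\ge\max\Big\{\frac1{4K},\frac T{2048}\Big\}.$$

Finally, $\Psi\le1/K+\min\{K,p,p/(\lambda K)\}$, and the last minimum is at most $T$ times a constant depending only on $\delta$. This proves (15). □

For balanced data and fixed $\delta<1$, the order $\sqrt K$ in (1) is thus attainable only if $p$ is at least of order $\max\{K,\lambda K^2\}$. When $\lambda\ge p$, the correct order is $1/\sqrt K$.

## 3 Numerical values of the bounds

The leukemia training set used in [4] has classes of sizes 19, 11 and 8, and was fitted with $\delta=0.05$. Table 1 evaluates the bounds at this $\delta$, for the leukemia setting and for two hypothetical settings with many classes. The entries are rounded values of the formulas; no classifier was fitted.

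**Table 1** Upper bounds on $R$

| Setting | Bound (1) | Bound (9) | Bound (14), $n\lambda_2=1$ |
|---|---|---|---|
| Leukemia, $K=3$ | 1.73 | 0.41 | not applicable |
| Balanced, $K=100$, $s=10$ | 10.00 | 1.18 | 0.106 |
| Balanced, $K=1000$, $s=10$ | 31.62 | 1.18 | 0.033 |

With few classes, the gain is a constant factor, always at least four. With many balanced classes and a fixed number of selected genes, it grows without bound.

## 4 Conclusions

The grouping effect of the HMSVM has been bounded in terms of the rank of the fitted matrix and the proportions of the largest classes. The best factor depending only on $K$ has been found exactly. For arbitrary class proportions, the worst-case leading constant has been identified as $\delta\to0$ and $\min\{K,p\}\to\infty$. For balanced data, fixed $\delta<1$ and $p\ge5$, the worst-case order has been determined at every ridge level. The upper bounds of Theorem 1 hold without these restrictions, but we do not claim that they are sharp for $\delta\ge1$, or for unbalanced data at fixed $\delta$.

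## References

1. Zou H, Hastie T. Regularization and variable selection via the elastic net. *Journal of the Royal Statistical Society, Series B*, 2005, **67**(2): 301–320
2. Wang L, Zhu J, Zou H. The doubly regularized support vector machine. *Statistica Sinica*, 2006, **16**(2): 589–615
3. Wang L, Zhu J, Zou H. Hybrid huberized support vector machines for microarray classification and gene selection. *Bioinformatics*, 2008, **24**(3): 412–419
4. Li J T, Jia Y M. Huberized multiclass support vector machine for microarray classification. *Acta Automatica Sinica*, 2010, **36**(3): 399–405
5. Lee Y, Lin Y, Wahba G. Multicategory support vector machines: theory and application to the classification of microarray data and satellite radiance data. *Journal of the American Statistical Association*, 2004, **99**(465): 67–81
6. Chen L, Yang J, Li J, Wang X. Multinomial regression with elastic net penalty and its grouping effect in gene selection. *Abstract and Applied Analysis*, 2014, Article 569501
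7. Zeng L, Zhang H H. Sparse learning and class probability estimation with weighted support vector machines. arXiv:2312.10618
8. Xu Y, Akrotirianakis I, Chakraborty A. Proximal gradient method for huberized support vector machine. arXiv:1511.09159
9. Danzer L, Grünbaum B, Klee V. Helly's theorem and its relatives. *Proceedings of Symposia in Pure Mathematics*, 1963, **7**: 101–180
10. Matsumoto K, Kimura G. Information storing yields a point-asymmetry of state space in general probabilistic theories. arXiv:1802.01162
11. Doğan Ü, Glasmachers T, Igel C. A unified view on multi-class support vector classification. *Journal of Machine Learning Research*, 2016, **17**(45): 1–32
12. Nesterov Y. *Introductory Lectures on Convex Optimization: A Basic Course*. Boston: Kluwer, 2004
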